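# Competitive On-Line Regression with Semialgebraic Experts: the Regret Is Logarithmic or Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line regression with the square loss against a pool of experts whose predictions are a semialgebraic function of the signal and of finitely many real parameters. The response is bounded by a known constant. The signals, the parameters and the experts' predictions may all be unbounded. We prove that for every such pool the minimax regret over $T$ trials is either $O(\ln T)$ or at least a positive constant times $T$, and we give a combinatorial condition that separates the two cases. In the first case the Aggregating Algorithm, applied to a suitable countable set of forecasters, attains the logarithmic bound. The proof gives neither an explicit constant nor an efficient implementation. The dichotomy fails if the experts are allowed to use logarithms.

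## 1 INTRODUCTION

In competitive on-line regression nothing is assumed about how the data are generated. An algorithm is judged by its *regret*, the amount by which its loss exceeds that of the best expert in a given pool. The model result is due to Vovk [17] (see also Azoury and Warmuth [3]). If $|y_t|\le1$ and $\|x_t\|_\infty\le1$, the Aggregating Algorithm (AA) competes with all linear functions $w\cdot x$, $w\in\mathbb R^n$:

$$L_T(\text{Learner})\le L_T(w)+\|w\|^2+n\ln(T+1).\tag{1}$$

Here $L_T$ is the square loss over the first $T$ trials. Vovk deduced similar bounds for polynomials and for splines with fixed nodes, and he stressed that the only essential assumption is that the response is bounded.

How general is this phenomenon? For a compact and smoothly parametrized pool, a logarithmic bound follows by discretization. Without compactness even the linear pool is delicate. Gaillard et al. [9] asked whether the term $\|w\|^2$ and the restriction on $x_t$ can both be dropped from (1). Chen et al. [7] recently showed that the regret is then of order $\ln T$ for $n=1$ and of order $T$ for $n\ge2$.

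We show that these are the only two kinds of behaviour for any pool defined by algebraic means. A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Polynomials and rational functions of a given degree are semialgebraic functions of the signal and the parameters. So are splines with a given degree and number of free nodes, regression trees of a given size, and ReLU networks of a given architecture. Our main result implies that for every semialgebraic pool, with responses in a known bounded interval, the minimax regret $R_T$ satisfies

$$R_T=O(\ln T)\qquad\text{or}\qquad R_T\ge cT\ \text{ for some }c>0\text{ and all }T.\tag{2}$$

Thus any sublinear bound for such a pool, however it was obtained, can be improved to a logarithmic one.

For pools with *bounded* predictions there is a general theory based on the sequential fat-shattering dimension (Rakhlin et al. [15], Rakhlin and Sridharan [14]), in which intermediate powers of $T$ do occur. Chase and Freitag [6] and Anderson and Benedikt [2] related on-line learnability of such pools to stability in model theory, and Hoffmann et al. [11] studied stable semialgebraic relations. These criteria do not apply to unbounded predictions. The linear pool with $n=1$ has infinite sequential fat-shattering dimension, and truncating its predictions makes its regret linear. Nor does (2) follow from the finiteness of the VC dimension of semialgebraic classes (Goldberg and Jerrum [10]), which holds on both sides of the dichotomy.

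An expert whose prediction is very large in effect abstains, since every sensible prediction beats it. Our problem therefore contains on-line learning of the partial concept classes of Alon et al. [1], and the obstruction to learning has to be sought as a whole tree in the sense of Littlestone [13]. Most of the paper is spent constructing this tree.

## 2 ALGORITHM

A *pool* is a function $f:X\times W\to\mathbb R$, where $X$ and $W$ are nonempty subsets of Euclidean spaces. Given the signal $x$, Expert $w$ predicts $f(x,w)$. After rescaling, the responses lie in $[-1,1]$, and the game is:

> FOR $t=1,2,\ldots$
> > Nature announces $x_t\in X$
> > Learner announces $p_t\in\mathbb R$
> > Nature announces $y_t\in[-1,1]$
>
> END FOR.

Put $L_T(\text{Learner}):=\sum_{t\le T}(y_t-p_t)^2$ and $L_T(w):=\sum_{t\le T}(y_t-f(x_t,w))^2$. The minimax value of $L_T(\text{Learner})-\inf_wL_T(w)$ is denoted $R_T$.

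To include bounds that, like (1), depend on the size of the expert or of the signals, we fix functions $a:W\to[0,\infty)$ and $b:X\to[0,\infty)$. We write

$$W_M:=\{w:a(w)\le M\},\qquad X_M:=\{x:b(x)\le M\}.$$

The main case is $a=b=0$.

For $u\in\mathbb R$, let $I(u)$ be the set of $p\in[-1,1]$ such that $(y-p)^2\le(y-u)^2$ for all $y\in[-1,1]$. The difference of the two sides is affine in $y$, so it suffices to check $y=\pm1$. Hence $I(u)=[u^-,u^+]$, where

$$u^-:=\max(-1,\,1-|1-u|),\qquad u^+:=\min(1,\,|1+u|-1).$$

This interval contains the truncation of $u$ to $[-1,1]$. It equals $\{u\}$ if $|u|\le1$ and $[-1,1]$ if $|u|\ge3$.

Let $M\ge2$ be an integer. A *forecaster* is a function $e$ from sequences in $X_M$ of length at most $M$ to $[-1,1]$. A set of forecasters *covers* $S\subseteq W$ if, for every $w\in S$ and all $x_1,\ldots,x_M\in X_M$, it contains an $e$ such that

$$\operatorname{dist}\bigl(e(x_1,\ldots,x_t),\,I(f(x_t,w))\bigr)\le3/M,\qquad t=1,\ldots,M.$$

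Let $N_M(S)\le\infty$ be the least size of such a set. The function $N_M$ is monotone and subadditive, and $N_M(S)\le|S|$.

Suppose that every $W_M$ has a finite cover, and let $E_M$ be a smallest one. We let a forecaster predict $0$ outside its domain. Our algorithm is the AA for the disjoint union of the $E_M$:

> $\pi(e):=1/\bigl(M(M-1)|E_M|\bigr)$ for $e\in E_M$, $M=2,3,\ldots$
>
> FOR TRIAL $t=1,2,\ldots$:
> > read $x_t$ and put $e_t:=e(x_1,\ldots,x_t)$ for every $e$
> > $G(y):=-2\ln\sum_e\pi(e)\exp(-(y-e_t)^2/2)$
> > output $p_t:=(G(-1)-G(1))/4$
> > read $y_t$
> > $\pi(e):=\pi(e)\exp(-(y_t-e_t)^2/2)$ for every $e$
>
> END FOR.

For square loss, predictions and responses in $[-1,1]$, and initial weights $\pi$ of total mass at most 1, the AA's loss never exceeds that of $e$ by more than $2\ln(1/\pi(e))$ [18]. So

$$L_T(\text{Learner})\le L_T(e)+2\ln\bigl(M^2|E_M|\bigr),\qquad e\in E_M.\tag{3}$$

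## 3 BOUNDS

Let $M\ge1$ be real. An *$M$-question* is a pair $q=(x,r)\in X_M\times\mathbb R$. Its two *answers* are the disjoint sets

$$A^0(q):=\{w:f(x,w)^+\le r-1/M\},\qquad A^1(q):=\{w:f(x,w)^-\ge r+1/M\}.$$

An expert may belong to neither. An *$M$-tree* of depth $T$ assigns an $M$-question $q_\sigma$ to every binary string $\sigma$ of length less than $T$, in such a way that

$$W_M\cap\bigcap_{t=1}^TA^{i_t}(q_{i_1\ldots i_{t-1}})\ne\emptyset\qquad\text{for all }i_1,\ldots,i_T\in\{0,1\}.$$

An $M$-tree is also an $M'$-tree for every $M'\ge M$. We call the pool *shallow* if, for each $M$, the depths of its $M$-trees are bounded.

**Theorem 1** *Let $f$, $a$ and $b$ be semialgebraic, and let the responses lie in $[-1,1]$.*

*(A) If the pool is shallow, the algorithm of Section 2 is well defined, and there is a constant $C$ such that always, for all $T\ge1$ and $w\in W$,*

$$L_T(\text{Learner})\le L_T(w)+C\ln\Bigl(1+T+a(w)+\max_{t\le T}b(x_t)\Bigr).\tag{4}$$

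*(B) Otherwise there is an $M$ with the following property. For every $T$, Nature has a stochastic strategy with $x_t\in X_M$ and $y_t=\pm1$ such that, for every strategy of Learner,*

$$\mathbf E\Bigl(L_T(\text{Learner})-\inf_{w\in W_M}L_T(w)\Bigr)\ge T/M^2.\tag{5}$$

Taking $a=b=0$ gives (2). By Theorem 2 of [17], the order $\ln T$ in (4) cannot be improved in general.

Shallowness says nothing about how fast the depth may grow with $M$. The next theorem, proved in Section 5, turns this qualitative property into a polynomial bound.

**Theorem 2** *If $f$, $a$ and $b$ are semialgebraic and the pool is shallow, there is a constant $c$ such that $N_M(W_M)\le M^c$ for all integers $M\ge2$.*

*Proof of Theorem 1.* (A) Let $M$ be the least integer that is at least $2$, $T$, $a(w)$ and all $b(x_t)$, $t\le T$. Extend $x_1,\ldots,x_T$ to length $M$ by repeating $x_T$. The square loss is 4-Lipschitz on $[-1,1]$, so some $e\in E_M$ satisfies $L_T(e)\le L_T(w)+12T/M$. By (3) and Theorem 2, the regret against $w$ is at most $12+2(c+2)\ln M$. This gives (4).

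(B) Choose $M$ with $M$-trees of every depth, and put $\epsilon:=1/M$. Nature walks down a tree of depth $T$. At the question $(x,r)$ she announces $x$ and draws $y=\pm1$ with mean $r$. This is possible because both answers are nonempty, which forces $|r|\le1-\epsilon$. She follows answer 1 if $y=1$ and answer 0 otherwise.

An expert consistent with the whole path loses at most $(1-r-\epsilon)^2$ in the first case and at most $(1+r-\epsilon)^2$ in the second. The conditional mean of this bound is $(1-r^2)(1-2\epsilon)+\epsilon^2$. Learner's conditional expected loss is at least $1-r^2$. Since $1-r^2\ge\epsilon$, the difference is at least $\epsilon^2$ at every trial. ∎

## 4 COMPARISONS

In this section $a=b=0$. We first recover the two cases of Chen et al. [7].

For the linear pool with $n=2$, take $w=(1,\theta)$ and $x=(-\mu,1)/\delta$, so that $w\cdot x=(\theta-\mu)/\delta$. The answers to the 3-question $(x,0)$ contain the two outer thirds of the interval $|\theta-\mu|\le\delta$. Repeating this inside each third gives 3-trees of every depth, so $R_T\ge T/9$.

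For $n=1$, consider an $M$-tree of depth $T$ with root $(x,r)$, where, say, $r\ge0$. The experts giving answer 1 satisfy $1/M\le wx\le2$. Any later signal $x'$ in this half of the tree has $|wx'|\le3$ for one of them, so $|x'|\le3M|x|$. Experts at different leaves of this half therefore differ by at least $2/(3M^2|x|)$. Hence $2^{T-1}\le3M^2+1$, and the pool is shallow.

Truncation changes the answer. Take the experts $4^{-j}$ and the signals $4^i$. The truncated prediction is 1 if $j\le i$ and at most $1/4$ otherwise, so binary search gives 3-trees of every depth. Theorem 1 therefore cannot be reduced to the case of bounded predictions by truncating the experts.

Finally, a finite number of parameters is not enough for (2), even for a continuous pool on a compact set.

**Theorem 3** *Let $X=W=[0,1]$ and $f(x,w):=\operatorname{sign}(x-w)\,\theta(|x-w|)$, where $\theta(u):=(2-\ln u)^{-1/2}$ and $\theta(0):=0$. Then $R_T\ge\sqrt T/2$ and $R_T=O(T^{2/3})$.*

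*Proof.* The function $\theta$ is increasing and concave, so $|f(x,w)-f(x,w')|\le2\theta(|w-w'|)$. The AA over a grid of mesh $e^{-k}$ thus has regret $O(k+T/\sqrt k)$. Take $k=T^{2/3}$.

For the lower bound, Nature keeps an interval, initially $[0,1]$. She announces its midpoint and a fair random sign $y_t$. She then keeps the left third if $y_t=1$ and the right third otherwise. Any $w$ in the final interval has $y_tf(x_t,w)\ge\theta(3^{-t}/2)\ge1/(2\sqrt t)$, so it loses at most $1-1/(2\sqrt t)$ at trial $t$. Learner's expected loss is at least 1 per trial. ∎

## 5 PROOF OF THEOREM 2

Assuming that the covers are not of polynomial size, we construct an infinite tree over a non-archimedean field. Its parameter $M$ may be infinitely large, so this alone proves nothing. The work lies in making the tree so regular that its existence follows from the signs and orders of magnitude of finitely many polynomials. Such conditions cannot distinguish $M$ from a large real number.

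### 5.1 Splitting a set of experts

The first lemma uses the device of Ben-David et al. [4], in which forecasters guess the time of a mistake.

**Lemma 1** *If $k\ge0$ is an integer and $N_M(S)>1+2Mk$, then some $M$-question $q$ has $N_M(S\cap A^i(q))>k$ for both $i=0,1$.*

*Proof.* Suppose not. Call $A\subseteq W$ small if $N_M(S\cap A)\le k$. For $x\in X_M$, let $s=s(x)$ be the largest multiple of $1/M$ in $[-1,1]$ for which $B^0(x):=\{w:f(x,w)^+<s\}$ is small. The value $-1$ always qualifies.

The set $B^1(x):=\{w:f(x,w)^-\ge s+3/M\}$ is also small. Indeed, it is empty if $s=1$. Otherwise it is answer 1 to the question $(x,s+2/M)$, whose answer 0 is not small by the choice of $s$. For $w\notin B^0(x)\cup B^1(x)$, the point $s(x)$ is within $3/M$ of $I(f(x,w))$.

Take one forecaster that always predicts $s(x_t)$. For each $t_0\le M$, $i\in\{0,1\}$ and $j\le k$, take another that does so before trial $t_0$ and from then on copies the $j$th member of a fixed cover of $S\cap B^i(x_{t_0})$. Considering the first $t_0$ with $w\in B^0(x_{t_0})\cup B^1(x_{t_0})$, we see that these $1+2Mk$ forecasters cover $S$. This is a contradiction. ∎

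### 5.2 A valued field

Suppose that the conclusion of Theorem 2 fails. Then there are integers $M_j\ge2$ and sets $S_j\subseteq W_{M_j}$ with $N_{M_j}(S_j)>M_j^{\,j}$, $j=1,2,\ldots$. We may take each $S_j$ finite, since the $k$-tuples of forecasters form a compact product space in which covering a given $w$ is a closed condition.

Let $K$ be the ultrapower of $\mathbb R$ by a non-principal ultrafilter on the indices $j$. It is a real closed field and satisfies the same ordered-field sentences with real parameters as $\mathbb R$. It is also countably *saturated*: countably many intervals with the finite intersection property have a common point. Semialgebraic sets and functions extend to $K$ by their defining formulas. Objects given coordinatewise by sequences are called *internal*.

From now on $M\in K$ is the element $(M_j)$, $S$ is the internal set $(S_j)$, and a *question* is an $M$-question over $K$. An internal $K$-valued function on a nonempty internal subset of $S$ attains its maximum.

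Following Robinson [16], put

$$\mathcal O:=\{u\in K:|u|\le M^n\text{ for some }n\in\mathbb N\}.$$

This is a convex valuation ring, and it is proper because it omits $(M_j^{\,j})$. Let $\mathfrak m$ be its maximal ideal and $v:K\to\Gamma\cup\{\infty\}$ its valuation, so that $v(u)\ge v(u')$ means $u\in u'\mathcal O$. Note that $v(M)=0$.

Call an internal set $S'\subseteq S$ *large* if $N_M(S')\notin\mathcal O$. The set $S$ is large, and large sets have two properties.

- **(L1)** An internal function from a large set to $\mathcal O$ is constant modulo $\mathfrak m$ on some large subset. In particular, a finite internal partition of a large set has a large part.
- **(L2)** If $S'$ is large, there is a question $q$ such that both sets $S'\cap A^i(q)$ are large.

For (L1), enclose the range in an interval with endpoints in $\mathcal O$. Cut it into $\lfloor N_M(S')^{1/2}\rfloor$ equal pieces, whose length is in $\mathfrak m$, and use subadditivity. For (L2), apply Lemma 1 coordinatewise with $k=\lfloor(N_M(S')-2)/(2M)\rfloor$.

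*Definable* will mean first-order definable in the ordered field $K$ with the valuation $v$, parameters being allowed. We use the theorem of Cherlin and Dickmann [8]: in real closed fields with a proper convex valuation ring, every formula is equivalent to a Boolean combination of conditions $P>0$ and $v(P)\ge v(Q)$, where $P$ and $Q$ are polynomials. We also need the following standard consequence.

**Lemma 2** *Let $\Theta(z,\gamma)$ be a formula whose variables $z$ range over $K$ and whose variables $\gamma$ range over $\Gamma$. There are finitely many polynomials in $z$, with coefficients in the ring generated by the parameters of $\Theta$, whose signs and valuations, together with $\gamma$, determine the truth value of $\Theta(z,\gamma)$.*

*Proof.* Eliminate the quantifiers from $\Theta(z,v(t))$, where $t$ is a tuple of positive field variables. Given $\gamma$, choose positive $t_i^0\in K$ with $v(t^0_i)=\gamma_i$. In an elementary extension choose units $u_1,u_2,\ldots$ of the valuation ring such that $u_i$ exceeds every element of the valuation ring of $K(u_1,\ldots,u_{i-1})$. Put $t_i:=t_i^0u_i$.

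The residue of each $u_i$ exceeds the whole residue field of $K(u_1,\ldots,u_{i-1})$. So a polynomial $\sum_\alpha P_\alpha(z)t^\alpha$ has valuation $\min_\alpha(v(P_\alpha(z))+\alpha\cdot\gamma)$, and its sign is that of $P_\alpha(z)$ for the lexicographically leading minimizer $\alpha$. The polynomials $P_\alpha$ therefore suffice. ∎

### 5.3 Linearizing the answers

By the Tarski–Seidenberg theorem, membership of $w$ in the answers to a question is determined by the signs of finitely many polynomials in $w$, of degree bounded independently of the question. Let $V$ be the $K$-space of polynomials in $w$ of at most that degree.

Say that $P,Q\in V$ are *proportional* on a set if neither has a zero there and all values of $P/Q$ there lie in $\kappa(1+\mathfrak m)$ for a single $\kappa\ne0$. Consider a large set $S_*$ and a list $Q_1,\ldots,Q_l\in V$ such that no $Q_i$ has a zero on $S_*$ and no two are proportional on a large subset of $S_*$. The list consisting of the constant 1 is an example.

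Such a list is linearly independent. Indeed, in a nontrivial relation $\sum c_iQ_i(w)=0$, the two terms of largest absolute value have a ratio between $1/l$ and $1$ in absolute value. By (L1), on a large subset these are always the same two terms and their ratio is constant modulo $\mathfrak m$, which is excluded.

We can therefore choose $S_*$ and the list with $l$ maximal. Maximality gives:

- **(L3)** For every $P\in V$, every large subset of $S_*$ has a large subset on which $P$ vanishes identically or is proportional to some $Q_i$.

Let $\phi(w)$ be the vector of all ratios $\mu(w)/Q_i(w)$, where $\mu$ runs over the monomials in $V$. Shrink $S_*$, keeping it large, so that each $Q_i$ has constant sign on it and the affine span of $\phi(S_*)$ has the least possible dimension $d$. Then all large subsets of $S_*$ have images with the same span, which we identify with $K^d$.

Let $W_*$ be the set of $w\in W_M$ at which the $Q_i$ have these signs and $\phi(w)$ lies in this span. On $W_*$, every ratio $P/Q_i$ with $P\in V$ is an affine function of $\phi(w)$.

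A *lattice* is the $\mathcal O$-module generated by a basis of the space of affine functions on $K^d$. Its *trace* is

$$\operatorname{tr}\Lambda:=\{w\in W_*:\psi(\phi(w))\in\mathcal O\text{ for all }\psi\in\Lambda\}.$$

Larger lattices have smaller traces. We say that $\Lambda$ *splits into* $\Lambda^0,\Lambda^1$ if $\Lambda\subseteq\Lambda^0\cap\Lambda^1$ and there is a question $q$ with $\emptyset\ne\operatorname{tr}\Lambda^i\subseteq A^i(q)$ for $i=0,1$.

For large $S'\subseteq S_*$, let $\Lambda(S')$ consist of the affine functions that map $\phi(S')$ into $\mathcal O$. This is a lattice. To see it, take a simplex of maximal volume with vertices in $\phi(S')$. Its barycentric coordinates are bounded by 1 in absolute value on $\phi(S')$, so they generate $\Lambda(S')$. Clearly $S'\subseteq\operatorname{tr}\Lambda(S')$.

If $P$ vanishes on $S'$ or is proportional to some $Q_i$ there, then $P$ has constant sign on all of $\operatorname{tr}\Lambda(S')$. In the first case the affine function $P/Q_1$ is zero. In the second, put $\psi:=P/(\kappa Q_i)-1$ and $\delta:=\max_{S'}|\psi|\in\mathfrak m$. Either $\psi=0$ or $\psi/\delta\in\Lambda(S')$, so $\psi$ takes values in $\mathfrak m$ on the trace.

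Starting from $S_\emptyset:=S_*$, apply (L2), then (L3) to each polynomial involved in the resulting question, and repeat. We obtain nested large sets $S_\sigma$ and lattices $\Lambda_\sigma:=\Lambda(S_\sigma)$, indexed by all finite binary strings, such that $\Lambda_\sigma$ splits into $\Lambda_{\sigma0},\Lambda_{\sigma1}$.

### 5.4 A common frame for each branch

Let $\xi_1,\ldots,\xi_d$ be the coordinates on $K^d$, and let $H_m$ be the span of $1,\xi_1,\ldots,\xi_m$. A *frame* is a tuple $z=(z_0,\ldots,z_d)$ with $z_0=1$ and $z_m\in\xi_m+H_{m-1}$. The frames form an affine space $K^D$, where $D=d(d+1)/2$. For $g\in\Gamma^{d+1}$ with $g_0=0$, put

$$\Lambda(z,g):=\Bigl\{\sum_mc_mz_m:v(c_m)\ge g_m\text{ for all }m\Bigr\}.$$

We call such a lattice *diagonal in $z$*. The lattice determines $g$, because $g_m$ is the least valuation of the coefficient of $\xi_m$ among its elements in $H_m$.

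Let $K_0$ be a countable subfield of $K$ containing the coefficients of a basis of every $\Lambda_\sigma$. Call a module *rational* if it is generated by finitely many affine functions with coefficients in $K_0$. There are only countably many rational modules. For an infinite branch $\omega$, let $\Lambda_\omega$ be the union of the lattices $\Lambda_\sigma$ along it.

The next lemma is a variant of Kaplansky's decomposition theorem for modules over maximal valuation rings [12].

**Lemma 3** *For each branch $\omega$ there is a frame $z^\omega$ such that every finite subset of $\Lambda_\omega$ lies in a rational lattice that is contained in $\Lambda_\omega$ and diagonal in $z^\omega$.*

*Proof.* We prove the same statement for $\Lambda_\omega\cap H_m$ and $z_0,\ldots,z_m$, by induction on $m$. For $m=0$ the module is $\mathcal O$.

Let $m\ge1$ and $\Lambda':=\Lambda_\omega\cap H_{m-1}$. By the inductive hypothesis, $\Lambda'=\bigoplus_{n<m}J_nz_n$ for some $\mathcal O$-submodules $J_n$ of $K$.

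Let $\Lambda_j$ be the $j$th lattice on the branch. Gaussian elimination with pivots of least valuation gives it a triangular basis over $K_0$. So there are $c_j\in K_0\setminus\{0\}$ and $u_j\in\xi_m+H_{m-1}$, with coefficients in $K_0$, such that

$$\Lambda_j\cap H_m=(\Lambda_j\cap H_{m-1})+\mathcal O\,c_ju_j.\tag{6}$$

For $j<j'$ we have $c_j/c_{j'}\in\mathcal O$, and hence $c_j(u_{j'}-u_j)\in\Lambda'$. Thus the sets $u_j+c_j^{-1}\Lambda'$ decrease with $j$. In the basis $z_0,\ldots,z_{m-1}$, each of them is a product of cosets of $\mathcal O$-submodules of $K$.

A decreasing sequence of such cosets in $K$ has a common point. This is clear if the sequence is eventually constant. Otherwise use saturation: $\mathcal O$-submodules are convex, so a closed interval fits between any two distinct cosets of the sequence. Choose $z_m$ in all the sets $u_j+c_j^{-1}\Lambda'$.

A finite subset of $\Lambda_\omega\cap H_m$ lies in some $\Lambda_j$. Decompose its elements according to (6). By the inductive hypothesis, a rational diagonal module $\Lambda''\subseteq\Lambda'$ contains their first components and also $c_j(z_m-u_j)$. Then

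$$\Lambda''+\mathcal O\,c_ju_j=\Lambda''+\mathcal O\,c_jz_m.$$

The left side is rational, lies in $\Lambda_\omega$ and contains the given subset. The right side is diagonal. ∎

For a frame $z$ and an array $h=(h_{mn})_{0\le n<m\le d}$ of elements of $\Gamma$, let $F(z,h)$ be the set of frames $z'$ of the form

$$z'_m=z_m+\sum_{n<m}c_{mn}z_n,\qquad v(c_{mn})\ge h_{mn}.\tag{7}$$

This set is convex. A unitriangular matrix over $\mathcal O$ is invertible over $\mathcal O$, so $\Lambda(z',g)=\Lambda(z,g)$ if and only if $v(c_{mn})\ge g_n-g_m$ for all $n<m$.

A *system* is a family $(\Delta_\tau,g_\tau,F_\tau,h_\tau)$, indexed by all finite binary strings, such that:

- **(S1)** the lattice $\Delta_\tau$ splits into $\Delta_{\tau0},\Delta_{\tau1}$;
- **(S2)** $F_\tau$ is a nonempty set of frames, and every $z\in F_\tau$ satisfies $\Delta_\tau=\Lambda(z,g_\tau)$ and $F_\tau=F(z,h_\tau)$;
- **(S3)** $F_{\tau i}\subseteq F_\tau$, and $h_{\tau i}\ge h_\tau$ entrywise.

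**Lemma 4** *A system exists.*

*Proof.* We construct rational lattices $\Delta_\tau$ and nested uncountable sets $\Omega_\tau$ of branches such that, for all $\omega\in\Omega_\tau$, the lattice $\Delta_\tau$ is contained in $\Lambda_\omega$ and diagonal in $z^\omega$. To start, each branch selects such a lattice by Lemma 3, and uncountably many branches select the same one.

Suppose $\Delta_\tau$ and $\Omega_\tau$ are given. Since $\Delta_\tau$ is finitely generated, every branch in $\Omega_\tau$ passes through a node whose lattice contains it. Uncountably many pass through the same such node. At or below that node there is a node $\sigma$ such that each of $\sigma0$ and $\sigma1$ lies on uncountably many branches of $\Omega_\tau$.

For each such branch $\omega$ through $\sigma i$, Lemma 3 gives a rational lattice between $\Lambda_{\sigma i}$ and $\Lambda_\omega$ that is diagonal in $z^\omega$. Let $\Delta_{\tau i}$ be one that is shared by an uncountable set $\Omega_{\tau i}$ of them. Its trace is contained in $\operatorname{tr}\Lambda_{\sigma i}$. The trace is nonempty because $\Delta_{\tau i}$ is contained in some $\Lambda_{\sigma'}$. This gives (S1).

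Let $F_\tau$ consist of the frames in which $\Delta_\tau$ and all its ancestors are diagonal. It contains $z^\omega$ for $\omega\in\Omega_\tau$. Let $g_\tau$ be the vector determined by $\Delta_\tau$, and let $(h_\tau)_{mn}$ be the maximum of $(g_\rho)_n-(g_\rho)_m$ over the prefixes $\rho$ of $\tau$, including $\tau$. Then (S2) and (S3) follow from the remark after (7). ∎

### 5.5 A system of least dimension

By *components* we mean components with respect to continuous semialgebraic paths over $K$. We use two standard facts about real closed fields [5, Chapters 2 and 9]. First, the members of a semialgebraic family have boundedly many components, and lying in the same component is a semialgebraic relation in the two points and the parameters of the family. Second, a nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

Let $Z\subseteq K^D$ be semialgebraic over $K$. The set $F(z,h)\cap Z$ is the directed union of the semialgebraic subsets of $Z$ given by $|c_{mn}|\le r_{mn}$, where $r_{mn}>0$ and $v(r_{mn})=h_{mn}$. Every path in the union lies in one of these subsets, since $|c_{mn}|$ attains its maximum along the path. Hence $F(z,h)\cap Z$ has finitely many components. Moreover, for $z\in Z$, the component $D(z,h)$ containing $z$ is definable uniformly in $z$ and $h$.

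A *system on $Z$* is a system together with a component $D_\tau$ of each $F_\tau\cap Z$, such that $D_{\tau i}\subseteq D_\tau$. Lemma 4 gives a system on $K^D$, with $D_\tau=F_\tau$. Fix a semialgebraic $Z$ of least dimension that admits a system, and fix a system on it. We write $\rho\succeq\tau$ when $\tau$ is a prefix of $\rho$.

**Lemma 5** *For every definable $E\subseteq K^D$ and every $\tau$, there is $\rho\succeq\tau$ such that $D_\rho$ is contained in $E$ or disjoint from $E$.*

*Proof.* First let $E$ be semialgebraic, and suppose that every $D_\rho$ with $\rho\succeq\tau$ meets both $E$ and its complement. Being connected, each of them meets

$$Z':=Z\cap\overline{Z\cap E}\cap\overline{Z\setminus E},$$

and $\dim Z'<\dim Z$. We obtain a contradiction by constructing a system on $Z'$.

Call a set *full at $\rho$* if it meets $F_{\rho'}$ for all $\rho'\succeq\rho$. If a finite union is full at $\rho$, then one of its members is full at some $\rho'\succeq\rho$. Otherwise we could descend so as to avoid the members one after another.

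The set $F_\tau\cap Z'$ is full at $\tau$, so one of its components, $Y$, is full at some $\rho\succeq\tau$. For $i=0,1$, the set $Y\cap F_{\rho i}$ is a finite union of components of $F_{\rho i}\cap Z'$ and is full at $\rho i$. So one of these components, $Y_i$, is full at some node $\rho_i\succeq\rho i$.

Take $\tau$, with $Y$, as the new root, and $\rho0,\rho1$, with $Y_0,Y_1$, as its children. Continue in the same way from $\rho_0$ and $\rho_1$. Since $\Delta_\tau\subseteq\Delta_\rho$, property (S1) is preserved, and so are (S2) and (S3). This is a system on $Z'$.

Now let $E$ be definable. The sets $D_\rho$ are nested, so finitely many conditions can be treated in turn. By quantifier elimination it remains to treat $E=\{v(P)\ge v(Q)\}$. By the first part we may assume that $Q$ vanishes everywhere or nowhere on $D_\tau$. In the former case the condition is $P=0$, which is semialgebraic.

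In the latter case, suppose that every $D_\rho$ with $\rho\succeq\tau$ contains a point where $|P/Q|\in\mathcal O$ and a point where $|P/Q|\notin\mathcal O$. Choose one of each for every $\rho$. By saturation, some $\kappa\in K$ lies strictly above all the chosen values of the first kind and strictly below all those of the second. Then the semialgebraic set $\{|P|<\kappa|Q|\}$ contradicts the first part. ∎

**Lemma 6** *There are a node $\tau_*$ and polynomials $P_1,\ldots,P_k$ on $K^D$, without zeros on $D_{\tau_*}$, with the following property. Put $\lambda(z):=(v(P_1(z)),\ldots,v(P_k(z)))$. For every polynomial $P$ over $K$ and every $\tau\succeq\tau_*$, there is $\rho\succeq\tau$ such that, on $D_\rho$, the sign of $P$ is constant and $v(P)$ is a function of $\lambda$.*

*Proof.* Call a list $P_1,\ldots,P_k$, possibly empty, *independent at $\tau$* if its members have no zeros on $D_\tau$ and no nontrivial integer combination of their valuations is constant on any $D_\rho$ with $\rho\succeq\tau$.

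An independent list has $k\le D$. Otherwise there is a nontrivial algebraic relation $\sum_\alpha c_\alpha P_1^{\alpha_1}\cdots P_k^{\alpha_k}=0$. At each point of $D_\tau$, two of its nonzero terms have equal valuations. By Lemma 5, the same two terms do so throughout some $D_\rho$, contrary to independence.

Choose $\tau_*$ and a list independent at $\tau_*$ with $k$ maximal. The list stays independent at all later nodes. Given $P$ and $\tau$, descend by Lemma 5 until $P$ has constant sign. If this sign is zero, we are done. Otherwise maximality gives a later node on whose component a nontrivial integer combination of $v(P),v(P_1),\ldots,v(P_k)$ is constant. By independence, the coefficient of $v(P)$ is not zero. ∎

### 5.6 Return to the real numbers

Let $\Theta(z;h,g,g^0,g^1,\lambda^0,\lambda^1)$ be the formula

> there exist $z^0,z^1\in D(z,h)$ such that $\lambda(z^i)=\lambda^i$ for $i=0,1$, and $\Lambda(z,g)$ splits into $\Lambda(z^0,g^0),\Lambda(z^1,g^1)$.

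All its free variables except $z$ range over $\Gamma$. Apply Lemma 2 to $\Theta$, and then Lemma 6 to each of the resulting polynomials in turn. We obtain a node $\rho\succeq\tau_*$ such that, on the definable set $U:=D_\rho$, the truth value of $\Theta$ depends on $z$ only through $\lambda(z)$.

For each $\tau\succeq\rho$ choose $z^\tau\in D_\tau$ and put $\lambda_\tau:=\lambda(z^\tau)$. Then the following statements hold.

- **(T1)** Some $z\in U$ has $\lambda(z)=\lambda_\rho$.
- **(T2)** For each $\tau\succeq\rho$: whenever $z\in U$ and $\lambda(z)=\lambda_\tau$, there are $z^0,z^1\in U$ such that $\lambda(z^i)=\lambda_{\tau i}$ and $\Lambda(z,g_\tau)$ splits into $\Lambda(z^0,g_{\tau0}),\Lambda(z^1,g_{\tau1})$.

The first is clear. For the second, note that $\Theta(z^\tau;h_\tau,g_\tau,g_{\tau0},g_{\tau1},\lambda_{\tau0},\lambda_{\tau1})$ is true, with witnesses $z^{\tau0}$ and $z^{\tau1}$. By the choice of $U$, it remains true with $z$ in place of $z^\tau$. Its witnesses then lie in $D(z,h_\tau)\subseteq D(z,h_\rho)=U$, by (S2) and (S3).

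Let $c=(c_1,\ldots,c_s)$, with $c_1=M$, list the finitely many elements of $K$ used to define $U$, $\lambda$, $\phi$, $W_*$ and the questions. The infinitely many statements (T1) and (T2) are instances of just two formulas with real parameters. The field variables of these formulas are set to $c$, and only the $\Gamma$-variables change with $\tau$.

By Lemma 2, there are real polynomials $p_1,\ldots,p_m$ such that all these statements remain true when $c$ is replaced by any $\tilde c\in K^s$ satisfying

$$\operatorname{sign}p_j(\tilde c)=\operatorname{sign}p_j(c),\qquad v(p_j(\tilde c))=v(p_j(c)),\qquad j=1,\ldots,m.\tag{8}$$

We include $c_1-1$ among the $p_j$, so that $\tilde c_1>1$.

We claim that (8) has a solution with $\tilde c_1\le M_0$ for some *real* $M_0$. If $M$ is bounded by a real number, take $\tilde c=c$. Otherwise consider the formula in $u$ which says that (8) has a solution with $\tilde c_1\le u$. Treat the finite values $v(p_j(c))$ as $\Gamma$-variables, so that its parameters are real. It is true at $u=M$.

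By Lemma 2, its truth value depends on $u$ only through the signs and valuations of finitely many real polynomials in $u$. A nonzero real polynomial has valuation 0 and the sign of its leading coefficient, both at $M$ and at every sufficiently large real number. This proves the claim.

Now read all the definitions with $\tilde c$ in place of $c$. Start with a frame given by (T1) and apply (T2) repeatedly. This produces an infinite binary tree of lattices, each of which splits into its two children. Their traces are nested nonempty subsets of $W_{\tilde c_1}$. So the questions that witness the splittings form $\tilde c_1$-trees, and hence $M_0$-trees, of every finite depth over $K$.

For each $T$, the existence of an $M_0$-tree of depth $T$ is an ordered-field sentence with real parameters. It therefore holds in $\mathbb R$, and the pool is not shallow. This proves Theorem 2. ∎

## 6 CONCLUSION

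For a semialgebraic pool and a response with a known bound, logarithmic regret needs no convexity, smoothness or compactness. If the pool can be competed with at all, the AA does so with regret $O(\ln T)$. If it cannot, Nature forces linear regret by tossing biased coins along a tree.

Several features of (1) are lost at this level of generality. Our constant $C$ comes from an argument by contradiction, the covers are not given by an efficient procedure, and Learner must know the bound on the response. It would be interesting to bound $C$ in terms of the number of parameters and the size and degree of the description of the pool, and to know whether $R_T/\ln T$ converges for every shallow pool when $a=b=0$.
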